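\documentclass[english]{amsart}
\usepackage{babel}
\usepackage{amsmath,amsthm,amssymb,esint}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\BX}{B^{\mathcal{X}}}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Tug-of-war type operators by reflection]{Convergence of tug-of-war type
operators on random data clouds: a short proof by reflection}
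\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an elementary proof of a theorem of Han and Liu: almost surely, solutions
of the Dirichlet problem for a tug-of-war type operator on a random data cloud
converge, along a subsequence, to a viscosity solution of a weighted normalized
$p$-Laplace equation, $p\ge2$. The Krylov--Safonov theory used in the original proof
is replaced by one application of the maximum principle to a function of two points.
The argument also needs fewer data points.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the large data limit of the dynamic programming equation
\begin{equation}\label{gradpp}
u(x)=\frac{\alpha}{2}\Big\{\max_{\BX(x)}u+\min_{\BX(x)}u\Big\}
+\frac{\beta}{\card \BX(x)}\sum_{Z\in \BX(x)}u(Z)-\epsilon^2f(x).
\end{equation}
Here $\cX$ is a finite random sample from a bounded domain in $\R^N$, the set
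$\BX(x)$ consists of the sample points at distance less than $\epsilon$ from $x$, and
\[
\alpha=\frac{p-2}{N+p},\qquad \beta=\frac{N+2}{N+p},\qquad 2\le p<\infty .
\]

Equation \eqref{gradpp} describes a game in which each round is a tug-of-war with
probability $\alpha$ and a random step with probability $\beta$. Such games were
linked to the infinity Laplacian in \cite{PSSW} and to the $p$-Laplacian in \cite{PS}.
The Euclidean version of \eqref{gradpp} and its mean value expansion were studied in
\cite{MPR10,MPR12}.

On graphs, equations of this kind are used in semi-supervised learning. Calder
\cite{Cal} found the continuum limit for $f=0$ and $p>N$. Arroyo, Blanc and Parviainen
\cite{ABP} developed a Krylov--Safonov theory for Pucci-type inequalities on data
clouds and derived continuum limits from it. Han and Liu \cite{HL} proved convergence
for \eqref{gradpp} with $p\ge2$ and a general right-hand side. Their compactness step
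is the H\"older estimate of \cite{ABP}, which rests on a passage to nonlocal extremal
operators, an Alexandrov--Bakelman--Pucci estimate, bounds for distribution functions
and an oscillation lemma.

We show that the theorem of \cite{HL} needs none of these tools. Apart from calculus,
we use only Bernstein's inequality for a binomial variable and the first
Borel--Cantelli lemma. To obtain equicontinuity, we subtract the equations at the two
points where $u(x)-u(y)-\omega(|x-y|)$ is largest, for a concave $\omega$, and match
the two balls by a reflection.

This method goes back to Lindvall and Rogers \cite{LR} and to Ishii and Lions
\cite{IL}; see \cite{AMP} for a comparison of the two. Our closest source is the work
of Luiro and Parviainen \cite{LP} on games in $\R^N$ (see also \cite{ALPR}). From it we
take the pairing of the maximum over one ball with the minimum over the other, and the
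coupling that fixes the overlap of the balls and reflects the rest. For the linear
graph Laplacian on a closed manifold with a $C^2$ density, Calder, Garc\'ia Trillos
and Lewicka \cite{CGL} obtained Lipschitz estimates by passing to a nonlocal equation
and coupling random walks, whose steps they split into a symmetric part and a drift.

Two observations make the proof short. First, the graph average is the uniform average
over a ball, apart from a nonnegative remainder of mass $O(\epsilon)$
(Lemma~\ref{sample}). The remainder contains both the sampling error and the variation
of the density, and it may be coupled arbitrarily. We can therefore argue directly on
the graph. Second, compactness only requires a bound $\eta+K|x-y|$ for each fixed
$\eta>0$. The profile $\eta+\omega$ can then be taken smooth and positive across the
origin, so a single computation covers all distances $|x-y|$. The annular step function
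and the case distinctions of \cite{LP} are not needed.

\subsection{Notation and main result}

Let $\Omega\subset\R^N$ be a bounded domain with the following property.

\begin{definition}
The domain $\Omega$ satisfies the \emph{exterior ball condition} if each
$y\in\partial\Omega$ lies on the boundary of an open ball disjoint from $\Omega$.
The radius may depend on $y$.
\end{definition}

Put $\Gamma_\epsilon=\{x\in\Omega:\dist(x,\partial\Omega)\le\epsilon\}$. Let
$\phi:\Omega\to[\phi_0,\phi_1]$, $\phi_0>0$, be a Lipschitz probability density, and let
$\mu(E)=\int_{E\cap\Omega}\phi$. Given $n_k\in\mathbb N$ and
$\epsilon_k\in(0,\epsilon_0)$, let $\cX_k$ be a set of $n_k$ independent points with
law $\mu$. The clouds for different $k$ may depend on each other in any way. We set
$\cO_k=\cX_k\cap\Gamma_{\epsilon_k}$ and call the points of $\cX_k\setminus\cO_k$
\emph{interior vertices}. Let $\BX(x)=\cX_k\cap B_{\epsilon_k}(x)$, and let $Av(x)$ be
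the arithmetic mean of $v$ over $\BX(x)$. The tug-of-war type operator is
$\cL^k=\alpha\cL^k_\infty+\beta\cL^k_2$, where
\[
\cL^k_\infty v(x)=\frac1{2\epsilon_k^2}\Big\{\max_{\BX(x)}v+\min_{\BX(x)}v-2v(x)\Big\},
\qquad
\cL^k_2v(x)=\frac{Av(x)-v(x)}{\epsilon_k^2}.
\]
With $\Delta_\infty\xi=|\nabla\xi|^{-2}\,\nabla\xi\cdot\nabla^2\xi\,\nabla\xi$, the
limit operator is
\begin{align*}
\cL\xi&=\frac1{2(N+p)}\,\frac{\phi^{-2}}{|\nabla\xi|^{p-2}}\,
\mathrm{div}\big(\phi^2|\nabla\xi|^{p-2}\nabla\xi\big)\\
&=\frac1{2(N+p)}\Big(\Delta\xi+(p-2)\Delta_\infty\xi
+\frac{2\nabla\phi\cdot\nabla\xi}{\phi}\Big).
\end{align*}

\begin{theorem}\label{mainthm}
Assume that
\begin{equation}\label{rate}
n_k\to\infty,\qquad\epsilon_k\to0,\qquad
\limsup_{k\to\infty}\frac{n_k\epsilon_k^{2N+2}}{\log n_k}=\infty .
\end{equation}
Fix an infinite set $I\subset\mathbb N$ along which $n_k$ is strictly increasing and
the quotient in \eqref{rate} tends to $\infty$. Then the following holds with
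probability $1$. Let $g\in C(\overline\Gamma_{\epsilon_0})$, and let
$u_k,f_k:\cX_k\to\R$ satisfy
\begin{equation}\label{dpp}
\begin{cases}
\cL^ku_k=f_k&\text{in }\cX_k\setminus\cO_k,\\
u_k=g&\text{in }\cO_k .
\end{cases}
\end{equation}
Suppose that
\begin{enumerate}
\item $|f_k|\le C_f$ for a constant $C_f$ independent of $k$;
\item for each $\eta>0$ there are $r_0>0$ and $k_0$ such that $|f_k(x)-f_k(y)|<\eta$
whenever $k\ge k_0$, $x,y\in\cX_k$ and $|x-y|<r_0$.
\end{enumerate}
Then every infinite subset of $I$ contains a sequence $k\to\infty$ along which
\begin{equation}\label{unif}
\max_{\cX_k}|u_k-u|\to0,\qquad\max_{\cX_k}|f_k-f|\to0
\end{equation}
for some $u,f\in C(\overline\Omega)$, and $u$ is a viscosity solution of
\begin{equation}\label{modeleq}
\begin{cases}
\cL u=f&\text{in }\Omega,\\
u=g&\text{on }\partial\Omega .
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{mainthm} contains \cite[Theorem 1.2]{HL}, for the following reasons.

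(a) The hypothesis there is
$\liminf_k2n_k\exp\{-c_0n_k\epsilon_k^{3N+4+(N+2)a}\}<1$, with $a,c_0>0$. It gives
$n_k\epsilon_k^{2N+2}/\log n_k\ge c_0^{-1}\epsilon_k^{-(N+2)(1+a)}$ for infinitely
many $k$, and hence \eqref{rate}.

(b) In \cite{HL}, functions are extended to $\overline\Omega$ by transport maps
$T_{\epsilon_k}$, which fix $\cX_k$ and move points by at most $\epsilon_k^3$.
The assumptions made there on $f_k\circ T_{\epsilon_k}$, restricted to $\cX_k$, give
(1) and (2). Conversely, \eqref{unif} gives $u_k\circ T_{\epsilon_k}\to u$ and
$f_k\circ T_{\epsilon_k}\to f$ uniformly.

(c) The equation in \cite{HL} has the factor $\frac{N+p}{N+2}$ in place of
$\frac1{2(N+p)}$, and is asserted for some continuous right-hand side. It follows from
\eqref{modeleq} on multiplying by $2(N+p)^2/(N+2)$. The factor $\frac1{2(N+p)}$ is the
correct one if the right-hand side is to be the limit of the $f_k$.

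(d) As in \cite[Section 3]{HL}, convergence is along a subsequence, and uniqueness for
\eqref{modeleq} is not part of the claim. Two conventions are needed to give the
statement a meaning. The datum $g$ is continuous up to $\partial\Omega$. Also, since
$\nabla\phi$ exists only almost everywhere, the viscosity inequalities are read with
semicontinuous envelopes, as is usual for discontinuous coefficients
(Definition~\ref{visc}). For $\phi\in C^1$ this is exactly the notion of \cite{HL}.
\end{remark}

Section~\ref{seccons} contains the only probabilistic step and the consistency of
$\cL^k$ with $\cL$. In Section~\ref{secproof} we prove compactness by a barrier and a
reflection, and then identify the limit.

\section{Consistency}\label{seccons}

From now on $k\in I$, and we write $n,\epsilon$ for $n_k,\epsilon_k$. Set
\[
\theta=\Big(\frac{\log n}{n\epsilon^{2N+2}}\Big)^{\frac1{N+3}},\qquad
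\delta=\theta\epsilon^2,\qquad\rho=\epsilon-2\delta,\qquad D(x)=\overline B_\rho(x).
\]
Then $\theta\to0$, so $\delta=o(\epsilon^2)$. We always take $k$ so large that
$\theta,\epsilon\le1$ and $\rho\ge\epsilon/2$. The positive constants $c,C,C_0,C_1$
depend only on $N$, $\Omega$ and $\phi$. We shall use the identities
\begin{equation}\label{moments}
\fint_{B_\rho(0)}h\,dh=0,\qquad
\fint_{B_\rho(0)}h\otimes h\,dh=\frac{\rho^2}{N+2}\,\mathrm{Id}.
\end{equation}

If $\xi$ is $C^2$ near $x_0\in\overline\Omega$ and $\nabla\xi(x_0)\ne0$, put
\[
\underline\cL\xi(x_0)=\lim_{r\to0}\ \essinf_{\Omega\cap B_r(x_0)}\cL\xi,\qquad
\overline\cL\xi(x_0)=\lim_{r\to0}\ \esssup_{\Omega\cap B_r(x_0)}\cL\xi .
\]
Both equal $\cL\xi(x_0)$ if $\phi$ is $C^1$ near $x_0$. The goal of this section is the
next lemma.

\begin{lemma}\label{cons}
With probability $1$, the following holds. If interior vertices $x_k$ tend to
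$x_0\in\overline\Omega$ along a subsequence of $I$, and $\xi$ is $C^2$ near $x_0$ with
$\nabla\xi(x_0)\ne0$, then along that subsequence
\[
\underline\cL\xi(x_0)\le\liminf_k\cL^k\xi(x_k)\le\limsup_k\cL^k\xi(x_k)
\le\overline\cL\xi(x_0).
\]
\end{lemma}

\subsection{Consistency of \texorpdfstring{$\cL^k_2$}{L2}}

We use Bernstein's inequality \cite[(2.10)]{BLM} in this form: if $Y$ is binomial with
parameters $n$ and $q$, then
\begin{equation}\label{bern}
\mathbb P\big(|Y/n-q|>t\big)\le2\exp\Big\{-\frac{nt^2}{2q+t}\Big\}\qquad(t>0).
\end{equation}
The map $S$ below is an interior version of the histogram construction in
\cite[Proposition 2.12]{CG} and \cite[Lemma 2.1]{ABP}.

\begin{lemma}\label{sample}
With probability $1$, for all large $k$ there is a measurable map $S$ from a subset of
$\Omega$ to $\cX_k$, with $|S(z)-z|\le\delta$, that has the following property. For
every interior vertex $x$, it maps $D(x)$ into $\BX(x)$, and every
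$v:\BX(x)\to[0,\infty)$ satisfies
\begin{equation}\label{minor}
Av(x)\ge(1-C_0\theta\epsilon)\fint_{D(x)}v\circ S\,d\mu
\ge(1-C_1\epsilon)\fint_{D(x)}v\circ S\,dz .
\end{equation}
Moreover, $\dist(\cdot,\cX_k)\to0$ uniformly in $\overline\Omega$.
\end{lemma}

\begin{proof}
Tile $\R^N$ by half-open cubes $Q$ of diameter $\delta$, and let
$n_Q=\card(\cX_k\cap Q)$. By the choice of $\theta$, we have
$n(\theta\epsilon)^2\delta^N=\theta^{-1}\log n$. In particular, for large $k$ at most
$C\delta^{-N}\le n$ cubes meet $\Omega$. Apply \eqref{bern} with
$q=\mu(Q)\le\phi_1|Q|$ and $t=\theta\epsilon|Q|$. It shows that the statement
\begin{equation}\label{count}
|n_Q/n-\mu(Q)|\le\theta\epsilon|Q|\quad\text{for all }Q
\end{equation}
fails with probability at most $2n^{1-c/\theta}$, which is below $n^{-2}$ for large
$k$. Since $\sum_{k\in I}n_k^{-2}<\infty$, the Borel--Cantelli lemma shows that almost
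surely \eqref{count} holds for all large $k$.

If $Q\subset\Omega$, then \eqref{count} gives
$n_Q\ge(1-\theta\epsilon/\phi_0)\,n\mu(Q)>0$. Cut each such cube into $n_Q$ slabs of
equal $\mu$-measure, and let $S$ send these slabs to the $n_Q$ points of $\cX_k\cap Q$,
one slab to each point. Then $|S(z)-z|\le\delta$, and
\[
\mu\big(S^{-1}(Z)\big)\le(1+C\theta\epsilon)/n\qquad\text{for all }Z\in\cX_k .
\]

Let $x$ be an interior vertex. A cube meeting $D(x)$ lies in
$B_\epsilon(x)\subset\Omega$, so $S$ is defined on $D(x)$ and maps it into $\BX(x)$.
A cube meeting $B_\epsilon(x)$ lies in $B_{\epsilon+\delta}(x)$, and
$|B_{\epsilon+\delta}(x)\setminus D(x)|\le C\theta\epsilon|D(x)|$. Hence \eqref{count}
gives
\[
\frac{\card\BX(x)}n\le\mu\big(B_{\epsilon+\delta}(x)\big)
+\theta\epsilon|B_{\epsilon+\delta}(x)|\le(1+C\theta\epsilon)\,\mu(D(x)).
\]
For $v\ge0$, the last two displays yield
\[
\fint_{D(x)}v\circ S\,d\mu\le\frac{1+C\theta\epsilon}{n\,\mu(D(x))}\sum_{Z\in\BX(x)}v(Z)
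\le(1+C\theta\epsilon)^2Av(x).
\]
This proves the first inequality in \eqref{minor}. The second follows from
$\min_{D(x)}\phi\ge(1-C\epsilon)\max_{D(x)}\phi$.

Finally, a given $z\in\Omega$ lies in a cube contained in $\Omega$ once $k$ is large,
so $\dist(z,\cX_k)\to0$. These functions of $z$ are $1$-Lipschitz, so the convergence
is uniform in $\overline\Omega$.
\end{proof}

We fix an outcome for which Lemma~\ref{sample} holds. The rest of the paper is
deterministic.

Let $\xi$ and $x=x_k$ be as in Lemma~\ref{cons}, and let $L$ be a Lipschitz constant for
$\xi$ near $x_0$. Apply the first inequality in \eqref{minor} to the two functions
$v=L\epsilon\pm(\xi-\xi(x))$, which take values in $[0,2L\epsilon]$. Since
$|\xi\circ S-\xi|\le L\delta$, we obtain
\[
A\xi(x)=\fint_{D(x)}\xi\,d\mu+O(\delta).
\]
Let $\bar\phi$ be the Lebesgue mean of $\phi$ over $D(x)$, so that
$\phi=\bar\phi+O(\epsilon)$ there. Taylor's formula and \eqref{moments} give
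\[
A\xi(x)-\xi(x)=\frac{\nabla\xi(x)}{\bar\phi}\cdot\fint_{B_\rho(0)}h\,\phi(x+h)\,dh
+\frac{\rho^2}{2(N+2)}\Delta\xi(x)+o(\epsilon^2).
\]
The weight $m(h)=\frac{N+2}2(1-|h|^2/\rho^2)$ is nonnegative on $B_\rho(0)$, has mean
$1$ there, and vanishes on the boundary. As $h=-\frac{\rho^2}{N+2}\nabla m(h)$,
integration by parts gives
\[
\fint_{B_\rho(0)}h\,\phi(x+h)\,dh
=\frac{\rho^2}{N+2}\fint_{B_\rho(0)}m(h)\nabla\phi(x+h)\,dh .
\]
Since $\nabla\phi$ is bounded and $\nabla\xi$, $\Delta\xi$ are continuous, we conclude
that
\begin{equation}\label{l2}
\cL^k_2\xi(x)=\frac1{2(N+2)}\fint_{B_\rho(0)}m(h)
\Big(\Delta\xi+\frac{2\nabla\phi\cdot\nabla\xi}\phi\Big)(x+h)\,dh+o(1).
\end{equation}

\subsection{Consistency of \texorpdfstring{$\cL^k_\infty$}{L-infinity}}

Every point of either of the sets $D(x)$ and $\BX(x)$ is within $2\delta$ of the other
set. So the extrema of $\xi$ over the two sets differ by $O(\delta)=o(\epsilon^2)$.
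We now argue as in \cite{MPR10}. Let $x+h_+$ and $x+h_-$ be a maximum point and a
minimum point of $\xi$ in $D(x)$. Then
\[
\xi(x+h_-)+\xi(x-h_-)\le\max_{D(x)}\xi+\min_{D(x)}\xi\le\xi(x+h_+)+\xi(x-h_+).
\]
The outer expressions equal $2\xi(x)+h_\pm\cdot\nabla^2\xi(x_0)h_\pm+o(\epsilon^2)$.
For large $k$ the gradient of $\xi$ does not vanish in $D(x)$, so
\[
\frac{h_\pm}\rho=\pm\frac{\nabla\xi(x+h_\pm)}{|\nabla\xi(x+h_\pm)|}
\longrightarrow\pm\frac{\nabla\xi(x_0)}{|\nabla\xi(x_0)|}.
\]
Therefore
\begin{equation}\label{lin}
\cL^k_\infty\xi(x)=\tfrac12\Delta_\infty\xi(x_0)+o(1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{cons}]
Multiply \eqref{l2} by $\beta$ and \eqref{lin} by $\alpha$, and add. As
$\Delta_\infty\xi$ is continuous at $x_0$, the result is
\[
\cL^k\xi(x_k)=\fint_{B_\rho(0)}m(h)\,\cL\xi(x_k+h)\,dh+o(1).
\]
The claim follows because $m$ is nonnegative and has mean $1$.
\end{proof}

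\section{Proof of Theorem \ref{mainthm}}\label{secproof}

We first find a convergent subsequence, and then show that its limit solves the
equation. Two properties of $\cL^k$ are immediate from the definition. It satisfies
$\cL^k(tv)=t\cL^kv$ for all $t\in\R$, and it is monotone:
\begin{equation}\label{mono}
(v-w)(x)=\max_{\BX(x)}(v-w)\quad\Longrightarrow\quad\cL^kv(x)\le\cL^kw(x).
\end{equation}

\subsection{Convergence}

Near the boundary we use the classical exterior ball barrier.

\begin{lemma}\label{bd}
For every $\eta>0$ there is $K_1$ such that, for all large $k$,
\begin{equation}\label{bdest}
|u_k(x)-g(y)|\le\eta+K_1|x-y|\qquad\text{for all }x\in\cX_k,\ 
y\in\overline\Gamma_{\epsilon_k}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $y_0\in\partial\Omega$. After shrinking the exterior ball at $y_0$, we have
$\overline B_R(z)\cap\overline\Omega=\{y_0\}$ for some $z$ and $R>0$. For $\sigma>0$,
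the function $\psi(x)=R^{-\sigma}-|x-z|^{-\sigma}$ is smooth with nonzero gradient near
$\overline\Omega$. It vanishes at $y_0$ and is positive elsewhere in $\overline\Omega$.
With $t=|x-z|$, we have almost everywhere in $\Omega$
\[
2(N+p)\cL\psi\le\sigma t^{-\sigma-2}
\Big(N-1-(p-1)(\sigma+1)+\frac{2t\Lip\phi}{\phi_0}\Big).
\]
As $R\le t\le R+\diam\Omega$, we can fix $\sigma$ and $\gamma>0$ with
$\cL\psi\le-2\gamma$ almost everywhere. Then, for large $k$, we have
$\cL^k\psi\le-\gamma$ at all interior vertices. Otherwise a convergent subsequence of
exceptional vertices would contradict Lemma~\ref{cons}.

Choose $H>C_f/\gamma$ so large that $|g-g(y_0)|\le\eta/2+H\psi$ on the compact set
$\overline\Gamma_{\epsilon_0}$. At interior vertices,
$\cL^k(\pm u_k)\ge-C_f>\cL^k(H\psi)$. By \eqref{mono}, the maximum of $\pm u_k-H\psi$
over $\cX_k$ is therefore attained in $\cO_k$, where $u_k=g$. It follows that
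\[
|u_k(x)-g(y_0)|\le\frac\eta2+H\psi(x)\le\frac\eta2+K_0|x-y_0|\qquad(x\in\cX_k),
\]
where $K_0=H\sigma R^{-\sigma-1}$. This gives \eqref{bdest}, with constant $K_0$, for
all $y\in\overline\Gamma_{\epsilon_0}$ such that $|g(y)-g(y_0)|+K_0|y-y_0|<\eta/2$.
These $y$ form a relatively open neighborhood of $y_0$. Finitely many such neighborhoods
cover $\partial\Omega$, and hence cover $\overline\Gamma_{\epsilon_k}$ for large $k$.
Let $K_1$ be the largest of their constants.
\end{proof}

The next lemma takes the place of the Krylov--Safonov theory.

\begin{lemma}\label{equi}
For every $\eta>0$ there is $K$ such that, for all large $k$,
\[
|u_k(x)-u_k(y)|\le\eta+K|x-y|\qquad\text{for all }x,y\in\cX_k .
\]
\end{lemma}

\begin{proof}
With $C_1$ from \eqref{minor} and $K_1$ from Lemma~\ref{bd}, set
\[
\lambda=6(N+p)(4+2C_1),\qquad\omega(t)=\frac K\lambda\,(1-e^{-\lambda t})\quad(t\in\R),
\]
where $K$ is so large that $\omega'>\max\{K_1,2C_f\}$ on $[0,\diam\Omega]$. On this
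interval, $K_1t\le\omega(t)\le Kt$. Take $k$ so large that Lemmas~\ref{sample} and
\ref{bd} apply and
\[
\kappa:=C_1\epsilon\le\tfrac12,\qquad2\lambda\epsilon\le1,\qquad
\omega(-2\epsilon)\ge-\eta .
\]
Write $u=u_k$. It suffices to show that
\[
M:=\max_{x,y\in\cX_k}\big\{u(x)-u(y)-\omega(|x-y|)\big\}\le\eta .
\]

Suppose that $M>\eta$, and let the maximum be attained at $(x,y)$. Then $x\ne y$, and
by \eqref{bdest} both points are interior vertices. Put $r=|x-y|$, $\nu=(x-y)/r$ and
$W=M+\omega$. The function $W$ is increasing, and it is nonnegative on
$[-2\epsilon,\infty)$. By the definition of $M$,
\begin{equation}\label{touch}
u(x)-u(y)=W(r),\qquad u(x')-u(y')\le W(|x'-y'|)\quad(x',y'\in\cX_k).
\end{equation}
In particular,
\begin{equation}\label{far}
\max_{\BX(x)}u-\min_{\BX(y)}u\le W(r+2\epsilon).
\end{equation}
Since $1-e^{-t}\le t-t^2/3$ for $|t|\le1$, we also have
\begin{equation}\label{conc}
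W(r+s)\le W(r)+W'(r)\Big(s-\frac\lambda3s^2\Big)\qquad(|s|\le2\epsilon).
\end{equation}

\emph{The reflection.} Let $P:D(x)\to D(y)$ be the identity on $D(x)\cap D(y)$ and, on
$D(x)\setminus D(y)$, the reflection in the hyperplane bisecting $[x,y]$. This is a
bijection that preserves Lebesgue measure. For $z\in D(x)$ let
$s(z)=2(z-x)\cdot\nu+2\delta$, so that $|s(z)|\le2\epsilon$. We claim that
\begin{equation}\label{key}
u(S(z))-u(S(Pz))\le W\big(r+s(z)\big)\qquad\text{for all }z\in D(x).
\end{equation}
If $z\in D(y)$, the left side is zero and the right side is nonnegative. If
$z\notin D(y)$, then $z$ is closer to $x$ than to $y$, so $|z-Pz|=r+2(z-x)\cdot\nu$.
Hence $|S(z)-S(Pz)|\le r+s(z)$, and \eqref{touch} applies.

\emph{The tug-of-war term.} At $z=x-\rho\nu$, inequality \eqref{key} gives
\[
\min_{\BX(x)}u-\max_{\BX(y)}u\le W(r-2\epsilon+6\delta).
\]
Add \eqref{far}. By \eqref{conc}, the sum of the right sides is at most
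$2W(r)+6\delta W'(r)$. Since $u(x)-u(y)=W(r)$ and $\delta\le\epsilon^2$, we get
\begin{equation}\label{tug}
\cL^k_\infty u(x)-\cL^k_\infty u(y)\le3W'(r).
\end{equation}

\emph{The averaging term.} Apply \eqref{minor} at $x$ to $\max_{\BX(x)}u-u$, and at $y$
to $u-\min_{\BX(y)}u$. This gives
\begin{align*}
Au(x)&\le(1-\kappa)\fint_{D(x)}u(S(z))\,dz+\kappa\max_{\BX(x)}u,\\
Au(y)&\ge(1-\kappa)\fint_{D(x)}u(S(Pz))\,dz+\kappa\min_{\BX(y)}u .
\end{align*}
Subtracting, and using \eqref{key} and \eqref{far}, we find
\[
Au(x)-Au(y)\le(1-\kappa)\fint_{D(x)}W\big(r+s(z)\big)\,dz+\kappa W(r+2\epsilon).
\]
By \eqref{moments}, the mean of $s$ over $D(x)$ is $2\delta\le2\epsilon^2$, and the mean
of $s^2$ is at least $4\rho^2/(N+2)\ge\epsilon^2/(N+2)$. So \eqref{conc} and
$\kappa=C_1\epsilon\le\frac12$ yield
\begin{equation}\label{noise}
\cL^k_2u(x)-\cL^k_2u(y)\le W'(r)\Big(2+2C_1-\frac\lambda{6(N+2)}\Big).
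\end{equation}

Finally, we combine \eqref{tug} and \eqref{noise} with the weights $\alpha$ and $\beta$:
\[
f_k(x)-f_k(y)\le W'(r)\Big(3+2C_1-\frac\lambda{6(N+p)}\Big)=-W'(r)<-2C_f .
\]
This contradicts $|f_k|\le C_f$.
\end{proof}

Compactness now follows by the Arzel\`a--Ascoli argument, in the form used in
\cite{MPR12}.

\begin{lemma}\label{conv}
Every infinite subset of $I$ contains a sequence along which \eqref{unif} holds for some
$u,f\in C(\overline\Omega)$, and $u=g$ on $\partial\Omega$.
\end{lemma}

\begin{proof}
Let $\pi_k:\overline\Omega\to\cX_k$ be a nearest point map. It fixes $\cX_k$, and it
tends uniformly to the identity by Lemma~\ref{sample}. By Lemma~\ref{bd}, the functions
$v_k=u_k\circ\pi_k$ are uniformly bounded for large $k$. Pass to a subsequence that
converges on a countable dense set $E\subset\overline\Omega$.

Given $\eta>0$, Lemma~\ref{equi} provides $r_0>0$ such that
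$|v_k(x)-v_k(y)|\le\eta$ whenever $|x-y|<r_0$ and $k$ is large. Finitely many balls of
radius $r_0$ with centers in $E$ cover $\overline\Omega$, so $\sup|v_k-v_l|\le3\eta$ for
large $k,l$. Thus $v_k$ converges uniformly to a function $u$. It satisfies
$|u(x)-u(y)|\le\eta$ for $|x-y|<r_0$, so it is continuous.

For $y\in\partial\Omega$, take $x=\pi_k(y)$ in \eqref{bdest}, let $k\to\infty$, and then
let $\eta\to0$. This gives $u(y)=g(y)$. By (1) and (2), the same compactness argument
applies to $f_k\circ\pi_k$, along a further subsequence.
\end{proof}

\subsection{Viscosity solution}

It remains to identify the equation satisfied by $u$.

\begin{definition}\label{visc}
A function $u\in C(\Omega)$ is a \emph{viscosity solution} of $\cL u=f$ if the following
holds for all $x_0\in\Omega$ and $\xi\in C^2(\Omega)$ with $\nabla\xi(x_0)\ne0$. If
$u-\xi$ has a local maximum at $x_0$, then $\overline\cL\xi(x_0)\ge f(x_0)$. If it has a
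local minimum at $x_0$, then $\underline\cL\xi(x_0)\le f(x_0)$.
\end{definition}

\begin{theorem}\label{vis}
For $u$ and $f$ as in Lemma~\ref{conv}, the function $u$ is a viscosity solution of
$\cL u=f$ in $\Omega$.
\end{theorem}

\begin{proof}
This is the usual argument for monotone schemes \cite{BS}. Let $u-\xi$ have a local
maximum at $x_0$, with $\nabla\xi(x_0)\ne0$. Adding $|x-x_0|^4$ to $\xi$ does not change
$\overline\cL\xi(x_0)$. So we may assume that $x_0$ is the only maximum point of $u-\xi$
in a closed ball $\overline B_r(x_0)\subset\Omega$.

Let $x_k$ maximize $u_k-\xi$ over $\cX_k\cap\overline B_r(x_0)$. Comparing with the
vertex $\pi_k(x_0)$ and using \eqref{unif}, we see that
$(u-\xi)(x_k)\ge(u-\xi)(x_0)-o(1)$. Hence $x_k\to x_0$. For large $k$, the vertex $x_k$
is interior and $\BX(x_k)\subset B_r(x_0)$, so \eqref{mono} gives
\[
f_k(x_k)=\cL^ku_k(x_k)\le\cL^k\xi(x_k).
\]
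By \eqref{unif} and Lemma~\ref{cons}, we obtain $f(x_0)\le\overline\cL\xi(x_0)$. For a
local minimum, apply the same argument to $-u_k$, $-f_k$ and $-\xi$.
\end{proof}

Lemma~\ref{conv} and Theorem~\ref{vis} prove Theorem~\ref{mainthm}. The homogeneous case
reads as follows.

\begin{corollary}
Assume \eqref{rate}, and let $u_k$ solve \eqref{dpp} with $f_k=0$ and
$g\in C(\overline\Gamma_{\epsilon_0})$. With probability $1$, a subsequence of $u_k$
converges in the sense of \eqref{unif} to a viscosity solution $u\in C(\overline\Omega)$
of
\[
\mathrm{div}\big(\phi^2|\nabla u|^{p-2}\nabla u\big)=0\quad\text{in }\Omega,\qquad
u=g\quad\text{on }\partial\Omega .
\]
\end{corollary}

\end{document}
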